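\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\alg}{\texttt{GuaRD}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Mp}{\mathcal{M}_p}
\newcommand{\hP}{\hat{P}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\TV}{D_{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tn}{\mathfrak{t}}
\newcommand{\halt}{\mathrm{halt}}
\newcommand{\np}{n_{\mathrm{pess}}}
\newcommand{\na}{n_{\mathrm{audit}}}
\newcommand{\nx}{n_{\mathrm{expl}}}

\title{GuaRD: The Sample Complexity of Pessimistic MDPs\\ and Their Equivalence to Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

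\begin{document}
\maketitle

\begin{abstract}
Model-based offline reinforcement learning (RL) trains a policy inside a simulator fitted to logged data. A standard defense against planners that exploit the simulator is a \emph{pessimistic MDP} (P-MDP), in which no policy scores noticeably higher than it would in the real environment. Such simulators were known to be learnable only for special model classes. We determine when they are learnable for every finite class $\cP$. The number of logged episodes needed is a combinatorial quantity, the \emph{trap number}, up to constants and an unavoidable factor $\log|\cP|$. The horizon and the numbers of states and actions play no further role. The upper bound is attained by \alg, which halts at random where independently drawn models disagree with the fitted one. It needs neither pointwise error bounds nor knowledge of the logging policy. The lower bound applies to every kind of simulator. When the reward is not fixed in advance, the same number governs online exploration with a prescribed menu of policies, and any P-MDP learner can be used as a black box to explore the whole environment. Thus a class admits simulators that are unexploitable for all rewards exactly when it can be explored from every menu.
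\end{abstract}

\section{Introduction}

Large collections of logged experience make it attractive to learn a simulator once and then train agents inside it. A good simulator can be handed to any planner, reused for new tasks, and queried without risk. The obstacle is \emph{model exploitation}. A planner searches over a huge number of policies, and it is drawn to those whose value the simulator overstates.

Kidambi, Rajeswaran, Netrapalli and Joachims~\cite{morel} proposed a clean remedy. Their framework, MOReL, ends a simulated episode with a penalty whenever the agent leaves the region in which the model is trusted. The resulting pessimistic MDP approximately lower bounds the value of \emph{every} policy at once. This property makes the framework modular, since the simulator is safe whichever planner is later run on it.

The property comes from an assumed component: a detector that certifies, for each trusted state-action pair, that the learned transition is accurate. Kidambi et al.\ obtain such a detector for tabular problems. With function approximation they substitute the disagreement of an ensemble, without a guarantee. Later work supplied pointwise certificates for linear and kernel models~\cite{pevi,milo}. For general model classes, the theory gave up the single simulator and instead optimizes against the worst model in a confidence set~\cite{cppo,wang}.

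The question behind MOReL has therefore remained open. For which model classes can a P-MDP be learned from logs, how much data does it take, and is ensemble disagreement a sound way to build it?

{\bf Our Contributions:} We answer these questions for every finite class that contains the true dynamics.
\begin{itemize}[leftmargin=*]
\itemsep0em
\item We introduce the trap number $\tn(\eps)$ and show that learning a P-MDP to accuracy $\eps$ takes between $\tn(8\eps)/400$ and $O(\tn(\eps/2)\log|\cP|)$ episodes (Theorem~\ref{thm:char}). This holds both for a known reward and for all rewards simultaneously.
\item The upper bound is attained by \alg\ (\underline{Gua}rding by \underline{R}andom \underline{D}isagreement), an ensemble method. Its P-MDP is nearly exact for all policies that the data cover, and it inherits the hitting time guarantee of MOReL with no assumed detector (Theorem~\ref{thm:value} and Corollary~\ref{cor:subopt}).
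\item Offline RL is often viewed as RL with exploration taken out. We show that learning a reward-free P-MDP has the same sample complexity as online exploration from a worst-case menu of policies, up to $\log|\cP|$ (Theorem~\ref{thm:explore}). We also give a black-box reduction from exploration to P-MDP learning that assumes nothing about the environment (Theorem~\ref{thm:blackbox}).
\item Randomized halting matters. A hard known/unknown partition multiplies our upper bound by $H/\eps$, where $H$ is the horizon, and this loss is necessary already for a class of two models (Proposition~\ref{prop:hard}).
\end{itemize}
All of these results concern sample complexity. We make no claim about running time.

\section{Related Work}

Guarantees for pessimistic model-based methods are mostly of two types. The first builds a {\bf single penalized model}~\cite{morel,mopo}. It relies on pointwise error bounds, which are available for tabular, linear and kernel models~\cite{li,pevi,milo}. Uehara, Zhang and Sun~\cite{replcb} avoid pointwise bounds in low-rank MDPs, provided that the logging policy gives every action a probability bounded away from zero. The second type uses a {\bf confidence set}~\cite{cppo,wang}. It competes with covered policies for any finite class, but its objective is a minimum over models and is not the value in any one simulator. Our results say precisely when the first type is available. Recent work also studies exploitation through reversals of policy rankings~\cite{imperfect}, and through a game between model and policy~\cite{dann}.

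Our tools come largely from {\bf learning with abstention}. In binary classification, perfect selective prediction is closely tied to active learning~\cite{elyaniv}, and active learning is governed by the star number~\cite{hanneke}. The trap number is a policy-level relative of the star number and of its real-valued version~\cite{frsx}, and Theorem~\ref{thm:explore} is a counterpart of that connection for stochastic control. Our leave-one-out argument follows~\cite{calafiore,kane}, and our sampling distribution is in the spirit of stable lotteries~\cite{cheng}. Goldwasser et al.~\cite{gkkm} abstain where a few chosen hypotheses disagree. Goel, Pei and Wang~\cite{goel} extend this to imitation learning, with validators and a cumulative Hellinger stopping rule that are the closest precedent for our construction. These two works protect one test distribution. A P-MDP must protect the distributions of all policies, including policies chosen after inspecting it.

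In {\bf online RL}, $E^3$ and KWIK learners explore by seeking out what is unknown~\cite{e3,kwik}. They need pointwise guarantees along adaptively chosen inputs, whereas Theorem~\ref{thm:blackbox} needs only a batch guarantee about values. Other links between offline and online RL assume coverability~\cite{cover,amortila}. The decision-estimation coefficient gives general bounds for online problems~\cite{dec,chen}, and the online upper bounds in Theorem~\ref{thm:explore} use standard arguments of that kind~\cite{russo}. What is new there is that one quantity controls both the online and the offline problem.

\section{Problem Formulation}

An {\bf episodic MDP} has finite state and action spaces $S$ and $A$, a horizon $H$, a start state $s_1$ and a transition kernel $P$. A random initial state can be modeled by the first transition. A {\bf policy} is a randomized, history-dependent rule that either proposes an action or stops. An episode is thus $\tau=(s_1,a_1,\dots,a_h,s_{h+1})$ with $0\le h\le H$, and we write $P^\pi$ for its law. In particular, logs may contain episodes that were cut short. Our general lower bounds use this convention.

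A {\bf return} $R$ maps episodes to $[0,1]$, and $J(\pi,P,R)=\E_{\tau\sim P^\pi}R(\tau)$. We treat two families $\cR$ of returns.
\begin{itemize}[leftmargin=*]
\itemsep0em
\item In the \emph{known-reward setting}, $\cR$ consists of one return that never decreases when an episode is extended. An example is $(1-\gamma)\sum_t\gamma^{t-1}r(s_t,a_t)$ with $r\in[0,1]$, so discounted problems are covered by taking $H$ large.
\item In the \emph{reward-free setting}, $\cR$ consists of all returns.
\end{itemize}
Statements hold in both settings unless we say otherwise.

In {\bf offline RL}, the learner knows a finite class $\cP$ that contains $P$. It receives $n$ independent episodes from an unknown logging policy $\pi_b$.

\begin{definition}(P-MDP)\label{def:pmdp}
A P-MDP $\Mp=(\hP,\lambda)$ consists of a transition model and a halting rule, both possibly history-dependent. When action $a$ is proposed after history $x$, the rule ends the episode with probability $\lambda(x,a)$, before $a$ is executed. Let $\pi^\lambda$ be $\pi$ with this extra stopping, and let $\halt(\pi)$ be the probability under $\hP$ that the rule fires. The value of $\pi$ is
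\[
J(\pi,\Mp,R)=J(\pi^\lambda,\hP,R)-2\,\halt(\pi).
\]
The P-MDP is \emph{$\eps$-valid} for $P$ if $J(\pi,\Mp,R)\le J(\pi,P,R)+\eps$ for all $\pi$ and all $R\in\cR$. It is \emph{$\eps$-tight} at $\pi$ if $J(\pi,\Mp,R)\ge J(\pi,P,R)-\eps$ for all $R\in\cR$.
\end{definition}

Halting everywhere is valid and useless, so the least one can ask is tightness at the policy that produced the data. Let $\np(\eps)$ be the smallest $n$ for which some learner, for every $P\in\cP$ and every $\pi_b$, returns with probability at least $0.9$ a P-MDP that is $\eps$-valid and $\eps$-tight at $\pi_b$.

We write $\D(p,q)=1-\sum_y\sqrt{p(y)q(y)}$ for the squared Hellinger distance and $u\wedge v=\min\{u,v\}$. For a policy and two models, set
\[
\D(\pi;P,Q)=\D(P^\pi,Q^\pi),\qquad
\Delta(\pi;P,Q)=\max_{R\in\cR}\big[J(\pi,P,R)-J(\pi,Q,R)\big].
\]
The first quantity measures how well $\pi$ tells $P$ from $Q$. The second measures how much $P$ overstates the value of $\pi$ if $Q$ is true. In the reward-free setting it equals $\TV(P^\pi,Q^\pi)$. Throughout, $\eps\in(0,1)$ and $c$ denotes an absolute constant that may change between statements.

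\section{Algorithmic Framework}

Algorithm~\ref{alg:main} keeps the two stages of MOReL: it builds a P-MDP and then calls an arbitrary planner. We describe its components in turn.

\begin{algorithm}[h]
\caption{\alg: Guarding by Random Disagreement}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Require} dataset, class $\cP$, accuracy $\eps$, confidence $\delta$, order $m$.
\STATE Fit a model $\hP$ and a confidence set $V\subseteq\cP$.
\STATE Find a guarding design $q$ of order $m$ on $V$ (Definition~\ref{def:guard}).
\STATE Draw $Q_1,\dots,Q_k$ independently from $q$, where $k=m\lceil\log_2(2/\delta)\rceil$.
\STATE Build a halting rule $\lambda$ from this ensemble (Definition~\ref{def:rules}) and set $\Mp=(\hP,\lambda)$.
\STATE {\bf Return} $\Mp$ and $\pi_{\mathrm{out}}\leftarrow\mathrm{PLANNER}(\Mp)$.
\end{algorithmic}
\end{algorithm}

{\bf Fitting the model:} Let $\ell(Q)$ be the log-likelihood of the logged transitions under $Q$, and let $\beta=\log(2|\cP|/\delta)$. We take $\hP$ to maximize $\ell$ over $\cP$ and set $V=\{Q\in\cP:\ell(Q)\ge\ell(\hP)-2\beta\}$.

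{\bf Drawing the ensemble:} The ensemble need not reveal every error of $\hP$. It only has to notice every policy that profits from the errors.

\begin{definition}(Guarding design)\label{def:guard}
A list $Q_1,\dots,Q_k$ \emph{guards} a model $Q$ if every policy $\pi$ with $\sum_j\D(\pi;\hP,Q_j)\le1$ satisfies $\Delta(\pi;\hP,Q)\le\eps$. A distribution $q$ on $V$ is a \emph{guarding design of order $m$} if, for each $Q\in V$, a list of $m$ independent draws from $q$ guards $Q$ with probability at least $1/2$.
\end{definition}

{\bf Halting:} Let $h_j(s,a)=\D(\hP(\cdot|s,a),Q_j(\cdot|s,a))$ be the disagreement of member $j$. Let $X_j(x)$ be the sum of $h_j$ over the steps already executed in the history $x$.

\begin{definition}(Halting rules)\label{def:rules}
For a history $x$ ending in state $s$ and a proposed action $a$, put
\[
u=\sum_jh_j(s,a),\qquad
\bar u=\sum_j\Big[1\wedge\big(X_j(x)+h_j(s,a)\big)-1\wedge X_j(x)\Big].
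\]
We consider three rules, each with an associated factor $b$.
\begin{center}
\begin{tabular}{lll}
\toprule
Rule & Halting probability $\lambda(x,a)$ & Factor $b$\\
\midrule
Capped & $11\eps\bar u/(1+11\eps\bar u)$ & $1$\\
Markov & $11\eps u/(1+11\eps u)$ & $\min\{H,1/\eps\}$\\
Hard & $\mathbf 1\{u>1/(11H)\}$ & $H/\eps$\\
\bottomrule
\end{tabular}
\end{center}
\end{definition}

The hard rule is a known/unknown partition of state-action pairs, as in MOReL. The Markov rule is its randomized version. The capped rule stops listening to a member once that member's total disagreement reaches one. It yields an MDP whose state carries $k$ extra counters.

{\bf Planning:} Given a return $R\in\cR$, the planner outputs any policy that is $\eps_\pi$-optimal in $\Mp$.

\subsection{Theoretical Results}\label{sec:theory}

Our bounds are expressed through the following quantity.

\begin{definition}(Trap number)
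An \emph{$\eps$-trap family} of size $N$ consists of a center $P_0\in\cP$, models $Q_1,\dots,Q_N\in\cP$ and policies $\pi_1,\dots,\pi_N$, with repetitions allowed, such that for every $i$,
\[
\Delta(\pi_i;P_0,Q_i)>\eps\qquad\text{and}\qquad\sum_{j\ne i}\D(\pi_i;P_0,Q_j)\le1 .
\]
The \emph{trap number} $\tn(\eps)$ is the largest size of such a family.
\end{definition}

In words, $Q_i$ sets a trap for $\pi_i$, and running $\pi_i$ says little about the other traps. Since $\D\ge\Delta^2/2$, a model can occur at most $1+2/\eps^2$ times in a family, so $\tn(\eps)$ is finite. If $\tn(\eps)=0$, all models agree on all values to within $\eps$ and no data are needed. We leave this trivial case aside in the upper bounds.

The \emph{coverage coefficient} $C^\pi$ is the smallest $C$ such that $\D(\pi;P,Q)\le C\,\D(\pi_b;P,Q)$ for all $Q\in\cP$. It is a trajectory-level form of the coefficient in~\cite{cppo}. We have $C^{\pi_b}\le1$. Moreover $C^\pi\le88H\max_{s,a}d^\pi(s,a)/d^{\pi_b}(s,a)$, where $d^\pi$ denotes expected visit counts under $P$ (see Lemma~\ref{lem:hell} and the remark after it). All proofs for this section are in Appendix~\ref{app:main}.

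\begin{theorem}(Values of all policies)\label{thm:value}
A guarding design of order $m=2\tn(\eps)$ always exists. Run Algorithm~\ref{alg:main} with this order and any of the three rules. With probability at least $1-\delta$, every policy $\pi$ and every $R\in\cR$ satisfy
\begin{align*}
J(\pi,\Mp,R)&\le J(\pi,P,R)+\eps,\quad\text{and}\\
J(\pi,\Mp,R)&\ge J(\pi,P,R)-\eps\Big(1+c\,\frac{b\,k\,\beta\,C^\pi}{n}\Big).
\end{align*}
\end{theorem}

For $U\subseteq S\times A$, let $T^\pi_U$ be the first time at which $\pi$ proposes a pair in $U$ in the true MDP. Let $\pi_U$ be the policy that follows $\pi$ but stops at that moment.

\begin{corollary}\label{cor:subopt}
On the same event, for every policy $\pi$ and every set $U$,
\[
J(\pi,P,R)-J(\pi_{\mathrm{out}},P,R)\le\eps_\pi+\Pr\big(T^\pi_U\le H\big)+\eps\Big(2+c\,\frac{b\,k\,\beta\,C^{\pi_U}}{n}\Big).
\]
\end{corollary}

This has the form of the hitting time bound in~\cite{morel}. Here, however, no detector is assumed, and $U$ may be chosen in hindsight as whichever set makes the bound smallest. Our main result is that no other construction needs substantially less data.

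\begin{theorem}(Sample complexity of pessimistic MDPs)\label{thm:char}
For every finite class $\cP$,
\[
\frac{\tn(8\eps)}{400}\ \le\ \np(\eps)\ \le\ c\,\tn(\eps/2)\log|\cP| .
\]
The lower bound holds even if the learner is told $\pi_b$. It also holds if the learner may replace $J(\pi,\Mp,R)$ by any function that is affine under mixing of policies and affine in $R$.
\end{theorem}

The last clause covers simulators with hidden state, altered dynamics, and reward penalties of any size.

We now turn to online problems. A \emph{menu} $\Pi$ is a finite set of policies, such as those approved for deployment. An online algorithm adaptively selects a menu policy for each episode. We consider two tasks, each to be solved with probability at least $0.9$.
\begin{itemize}[leftmargin=*]
\itemsep0em
\item To \emph{audit} a given $P_0\in\cP$ is to accept if $P=P_0$, and to reject if $P\in\cP$ has $\Delta(\pi;P_0,P)>\eps$ for some $\pi\in\Pi$.
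\item To \emph{explore} is to output, for any $P\in\cP$, a model $\bar P$ with $\TV(\bar P^\pi,P^\pi)\le\eps$ for all $\pi\in\Pi$.
\end{itemize}
Let $\na(\eps)$ and $\nx(\eps)$ be the numbers of episodes that these tasks require for the worst menu (and the worst $P_0$).

\begin{theorem}(Pessimism is equivalent to exploration)\label{thm:explore}
For every finite class, $\tn(\eps)/70\le\na(\eps)\le c\,\tn(\eps)\log|\cP|$. In the reward-free setting we also have $\tn(2\eps)/70\le\nx(\eps)\le c\,\tn(\eps/2)\log|\cP|$, and hence
\[
\np(\eps)\le c\,\nx(\eps/4)\log|\cP|\qquad\text{and}\qquad\nx(\eps)\le c\,\np(\eps/16)\log|\cP| .
\]
\end{theorem}

Menus are needed for an equivalence. An action that reveals the model makes unrestricted exploration trivial, but it does not help a learner whose logs omit that action. In the other direction, one can dispense with the model class altogether.

\begin{theorem}(A P-MDP learner is an explorer)\label{thm:blackbox}
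Consider the reward-free setting and any environment $P$. Suppose that, for every logging policy that never stops, a learner given $n$ episodes returns with probability at least $1-\delta$ a P-MDP that is $\eta$-valid and $\eta$-tight at that policy. Then an online algorithm that knows nothing else about $P$, and uses $T$ calls to the learner and $nT$ episodes, outputs with probability at least $1-T\delta$ a model $\bar P$ with
\[
\sup_\pi\TV(\bar P^\pi,P^\pi)\le49H\eta+5H\sqrt{\log|A|/T}.
\]
\end{theorem}

Finally, the factor $b=H/\eps$ of the hard rule is not an artifact of our analysis.

\begin{proposition}(Lower bound for hard partitions)\label{prop:hard}
Consider the reward-free setting with odd $H\ge3$ and $\eps\le1/10$. There is a class of two models with $\np(\eps)\le c/\eps^2$ for which every learner whose halting rule is the indicator of a set of state-action pairs needs $H/(400\eps^3)$ episodes.
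\end{proposition}

\subsection{Practical Implementation Of \alg}

A guarding design is defined by a fixed point and may be hard to compute. Ensembles used in practice are usually regarded as approximate posterior samples. For exact posterior samples, no design is needed.

\begin{proposition}(Posterior ensembles)\label{prop:bayes}
Let $(P,\pi_b)$ be drawn from any finitely supported prior. Draw $\hP,Q_1,\dots,Q_k$ independently from the posterior of $P$, with $k\ge\tn(\eps)$, and use any rule in Definition~\ref{def:rules}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\itemsep0em
\item The P-MDP is $\eps$-valid with probability at least $1-\tn(\eps)/(k+1)$.
\item In the reward-free setting, suppose that \emph{some} learner given the same data is $\eta$-valid and $\eta$-tight at $\pi_b$ with probability at least $1-\eta$. Then
$\E\max_R[J(\pi_b,P,R)-J(\pi_b,\Mp,R)]\le\eps(1+c\,bk\eta)$.
\end{enumerate}
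\end{proposition}

Theorem~\ref{thm:char} gives $\tn(\eps)\le400\,\np(\eps/8)$. So if any method meets the hypothesis of (b) on all instances with $\mathrm{poly}(1/\eta)$ episodes, then posterior ensembles succeed with $\mathrm{poly}(1/\eps)$ episodes and members. This holds for every prior, however large the class is.

\section{Examples}\label{sec:examples}

In place of experiments, we apply the theory to four questions.
\begin{enumerate}[leftmargin=*]
\itemsep0em
\item {\bf Tractable classes:} Which familiar classes have a small trap number?
\item {\bf Intractable classes:} Can a P-MDP be much harder to learn than a good policy?
\item {\bf Pointwise detectors:} Is anything gained by dropping pointwise certificates?
\item {\bf The logarithm:} Can $\log|\cP|$ be removed?
\end{enumerate}

\paragraph{Tractable classes}
Let $d^{\pi,Q}_t(s,a)$ be the probability that $\pi$ executes $(s,a)$ at step $t$ under $Q$. The \emph{coverability}~\cite{cover} of the class is $\max_{Q\in\cP,\,t}\sum_{s,a}\max_\pi d^{\pi,Q}_t(s,a)$.

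\begin{proposition}\label{prop:examples}
If $\cP$ has coverability at most $d$, or lies in an affine space of dimension $d$, then $\tn(\eps)\le32H^2d/\eps^2$.
\end{proposition}

The second case includes linear mixture MDPs. The first includes MDPs of rank $r$ with unknown features, for which $d\le r|A|$. Indeed, the state distributions at each step lie in an $r$-dimensional space, so they are dominated by the sum of a barycentric spanner~\cite{spanner}. Hence $O(H^2r|A|\log|\cP|/\eps^2)$ episodes give a P-MDP for low-rank MDPs under an arbitrary unknown logging policy, even a deterministic one.

\paragraph{Intractable classes}
Let $A=\{\pm1\}$ and let the state record the actions taken. In the model $P_w$, the last transition leads to failure with probability $\max\{0,\langle w,a_{1:H}\rangle-H+1\}$ and to success otherwise. This is one ReLU unit, with $w\in\{\pm1\}^H\cup\{0\}$, and it fires only when $a_{1:H}=w$. The return is the indicator of success. With center $P_0$, the $2^H$ action sequences form a trap family at every scale below one. So $\np(\eps)\ge2^H/400$ for $\eps<1/8$, and the hard logging policy acts uniformly at random. Yet $\log|\cP|=O(H)$, so confidence set methods compete with covered policies from polynomially many episodes~\cite{cppo}.

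If the return is instead the indicator of failure, the class becomes a combination lock. Now $\tn(\eps)\le1+1/\eps$. To see this, note that the center must be some $P_w$ with $w\neq0$, each $\pi_i$ plays $w$ with probability above $\eps$, and so $\D(\pi_i;P_w,Q)>\eps$ for every $Q\ne P_w$. Thus known-reward pessimism can be easy while online reward maximization is hard. Its online counterpart is auditing.

\paragraph{Pointwise detectors}
In the same class, let the environment draw the signs uniformly, and leave the agent a single action. The coverability is one, so a P-MDP is learnable from polynomially many episodes. Now consider a detector that, with probability $0.9$, leaves unflagged only pairs where its model has total variation error below $1/2$. For $n\le2^H/100$, the data distributions under $P_0$ and $P_w$ are within $0.01$. No model is accurate for both at the leaf $w$. Under $P_0$, each leaf is therefore flagged with probability at least $0.79$, and the logging policy itself is usually halted.

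\paragraph{The logarithm}
Take $H=1$ and one action, so that $\pi_i$ just acts with some probability $p_i$. In a trap family, the member with the largest $p_i$ has $\D(\pi_i;P_0,Q_j)>\eps^2/2$ for all $j$, so $\tn(\eps)\le1+2/\eps^2$. By~\eqref{eq:tv} below, a reward-free P-MDP estimates the next-state law to within $5\eps/2$. For small $\eps$, this takes $\Omega(\log|\cP|/\eps^2)$ samples on the standard hypercube family~\cite{tsybakov}. So the upper bound in Theorem~\ref{thm:char} is attained.

Next take $H=1$ and actions $1,\dots,M$, where action $a$ succeeds if and only if $a$ is at most an unknown threshold. Halting on actions whose outcome the data leave undetermined gives $\np(\eps)=O(1/\eps)$. Exploration must locate the threshold from one bit per episode, which takes $\Omega(\log M)$ episodes. So the last inequality of Theorem~\ref{thm:explore} also needs its logarithm.

\section{Conclusions}

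We characterized when offline data can produce a simulator that no policy can exploit. The cost is the trap number, and randomized halting on ensemble disagreement attains it up to $\log|\cP|$. This justifies the architecture of MOReL wherever its central guarantee can be met at all. It also shows the limits of that guarantee: for all rewards at once, it is as demanding as exploration.

Three questions remain open. We do not know when guarding designs can be computed efficiently, whether the factor $\min\{H,1/\eps\}$ is necessary for Markov halting rules, or what the right statement is when the class does not contain the true dynamics.

\section*{Broader Impact}

Conservative simulators are a natural tool for screening policies before deployment in settings where mistakes are costly. Our guarantees assume a correct model class and a properly drawn ensemble. The lower bound shows that, for expressive classes, a simulator that looks accurate on the logs should not be presumed safe against every planner.

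\appendix

\section{Theoretical Results: Proofs For Section~\ref{sec:theory}}\label{app:main}

We use the standard facts that $\D\le\TV\le\sqrt{2\D}$, that $\D\le\mathrm{KL}/2$, that $\D(p,q)\le2\D(p,r)+2\D(r,q)$, and that $1-\D$ is multiplicative over independent samples.

The law of an episode factors as $P^\pi(\tau)=\pi(\tau)P(\tau)$, where the first factor depends only on the policy and the second only on the model. Picking one of several policies at random at the start of an episode averages the factors $\pi(\tau)$. Since
\[
\D(\pi;P,Q)=\tfrac12\sum_\tau\pi(\tau)\big(\sqrt{P(\tau)}-\sqrt{Q(\tau)}\big)^2,\qquad
\TV(P^\pi,Q^\pi)=\tfrac12\sum_\tau\pi(\tau)|P(\tau)-Q(\tau)|,
\]
both $\D$ and $\Delta$ are affine under such mixing. Both vanish for the policy that stops at once. Thus \emph{thinning} a policy, which means running it with probability $p$ and otherwise stopping at once, multiplies $\D$ and $\Delta$ by $p$.

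The episodes of $\pi$ and $\pi^\lambda$ can be coupled to agree unless the rule fires. Hence every P-MDP satisfies
\begin{equation}\label{eq:couple}
J(\pi,\Mp,R)\ge J(\pi,\hP,R)-3\,\halt(\pi).
\end{equation}
In the reward-free setting, maximizing over $R$ gives the first implication below, and taking $R\equiv0$ gives the second:
\begin{equation}\label{eq:tv}
\begin{aligned}
\text{$\eps$-valid for $P$}\ &\Longrightarrow\ \TV(\hP^\pi,P^\pi)\le\eps+3\,\halt(\pi)\ \text{ for all }\pi,\\
\text{$\eps$-tight at $\pi$}\ &\Longrightarrow\ \halt(\pi)\le\eps/2 .
\end{aligned}
\end{equation}

The first lemma removes the horizon from our bounds. Inequalities of this kind are known from the theory of Hellinger processes~\cite{jacod}; see also~\cite{fhqr}. We include a proof.

\begin{lemma}(Episodes versus steps)\label{lem:hell}
For models $P,Q$ and a policy $\pi$, let $X$ be the sum of $\D(P(\cdot|s_t,a_t),Q(\cdot|s_t,a_t))$ over the executed steps. With expectations under $P^\pi$,
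\[
\tfrac18\,\E[1\wedge X]\le\D(\pi;P,Q)\le11\,\E[1\wedge X].
\]
\end{lemma}

\begin{proof}
Let $g_t$ be the $t$-th summand and $X_t=g_1+\dots+g_t$. Put $Y_1=1$ and
\[
Y_{t+1}=Y_t\sqrt{Q(s_{t+1}|s_t,a_t)/P(s_{t+1}|s_t,a_t)} .
\]
Once the policy has stopped, put $g_t=0$ and $Y_{t+1}=Y_t$. Let $\mathcal F_t$ be the history up to and including the $t$-th decision, so that $Y_t$ and $X_t$ are $\mathcal F_t$-measurable. Then $\E[Y_{t+1}|\mathcal F_t]=Y_t(1-g_t)$, and $Y^2$ is a supermartingale. So for a stopping time $\sigma\le H+1$,
\[
e_\sigma:=1-\E Y_\sigma=\E\sum_{t<\sigma}Y_tg_t\qquad\text{and}\qquad\E(Y_\sigma-1)^2\le2e_\sigma .
\]
In particular $e_\sigma\le e:=e_{H+1}=\D(\pi;P,Q)$.

For the first inequality, let $\sigma$ be the first $t\le H$ with $Y_t<1/3$, or $H+1$ if there is none. Then $\Pr(\sigma\le H)\le\frac94\cdot2e$. When $\sigma=H+1$ we have $X\le3\sum_tY_tg_t$. Hence $\E[1\wedge X]\le4.5e+3e\le8e$.

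For the second, let $\sigma$ be the first $t\le H$ with $Y_t>3$ or $X_t>1$, or $H+1$ if there is none. Since $X_{\sigma-1}\le1\wedge X$, we have $e_\sigma\le3\E[1\wedge X]$. When $\sigma\le H$, either $Y_\sigma>3$, in which case $Y_\sigma\le\frac34(Y_\sigma-1)^2$, or else $Y_\sigma\le3$ and $X>1$. Therefore
\[
e\le e_\sigma+\E\big[Y_\sigma\mathbf 1\{\sigma\le H\}\big]\le\tfrac52e_\sigma+3\Pr(X>1)\le10.5\,\E[1\wedge X].\qedhere
\]
\end{proof}

If $d^\pi\le Cd^{\pi_b}$, the lemma and $X\le H(1\wedge X)$ give $\D(\pi;P,Q)\le11C\,\E_{\pi_b}X\le88CH\,\D(\pi_b;P,Q)$. This is the bound on $C^\pi$ quoted in Section~\ref{sec:theory}.

\begin{lemma}(Leave one out)\label{lem:loo}
Write $\tn=\tn(\eps)$, and let all models belong to $\cP$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\itemsep0em
\item Fix $\hP$. If $Q,Q_1,\dots,Q_k$ are i.i.d., then $Q_1,\dots,Q_k$ fail to guard $Q$ with probability at most $\tn/(k+1)$.
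\item For every $\hP$ and nonempty $V$ there is a guarding design of order $2\tn$.
\item $\Delta(\pi;P,Q)\le\eps\max\{1,\tn\,\D(\pi;P,Q)\}$ for all $\pi,P,Q$.
\item Fix $P_0$, and let $(\pi,Q)$ and $(\pi',Q')$ be i.i.d.\ random pairs. For every integer $k\ge1$,
\[
\Pr\big(\Delta(\pi;P_0,Q)>\eps\big)\le\frac{\tn}{k+1}+k\,\E\,\D(\pi;P_0,Q').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Given a center $P_0$ and pairs $(\pi_i,Q_i)$ for $0\le i\le k$, call $i$ \emph{isolated} if $\Delta(\pi_i;P_0,Q_i)>\eps$ and $\sum_{j\ne i}\D(\pi_i;P_0,Q_j)\le1$. The isolated pairs form a trap family, so there are at most $\tn$ of them.

(a) Take the center $\hP$ and $Q_0=Q$. If $Q_i$ is not guarded by the other $k$ models, some policy $\pi_i$ makes $i$ isolated. So at most $\tn$ of the $k+1$ models are unguarded by the others, and the claim follows by symmetry.

(b) For a distribution $q$ on $V$, let $f_Q(q)$ be the probability that $2\tn$ independent draws from $q$ fail to guard $Q$. This is a polynomial in $q$. The correspondence $q\mapsto\arg\max_{q'}\sum_Qq'(Q)f_Q(q)$ on the simplex over $V$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $q$. By (a),
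\[
\max_{Q\in V}f_Q(q)=\sum_Qq(Q)f_Q(q)\le\frac{\tn}{2\tn+1}<\frac12 .
\]

(c) Otherwise, thinning $\pi$ gives a policy with $\Delta>\eps$ and $\tn\,\D\le1$. Then $\tn+1$ copies of this policy and of $Q$ form a trap family with center $P$, which is impossible.

(d) Draw $k+1$ i.i.d.\ pairs. Index $0$ is isolated with probability at most $\tn/(k+1)$. By Markov's inequality, $\sum_{j\ge1}\D(\pi_0;P_0,Q_j)$ exceeds one with probability at most $k\,\E\,\D(\pi;P_0,Q')$. If $\Delta(\pi_0;P_0,Q_0)>\eps$, one of these two events occurs.
\end{proof}

\begin{lemma}(From guarding to pessimism)\label{lem:det}
Let $P,\hP,Q_1,\dots,Q_k\in\cP$, and build $\Mp$ with any rule in Definition~\ref{def:rules}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\itemsep0em
\item If the ensemble guards $P$, then $\Mp$ is $\eps$-valid for $P$.
\item For all $\pi$ and all $R\in\cR$,
\[
J(\pi,P,R)-J(\pi,\Mp,R)\le\eps+\eps\,\tn(\eps)\,\D(\pi;P,\hP)+264\,\eps b\sum_j\D(\pi;\hP,Q_j).
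\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X_j$ for the value of $X_j(x)$ at the end of the episode. For the two randomized rules, write $\lambda=z/(1+z)$, where $z=11\eps\bar u$ or $z=11\eps u$. Along an episode, the values of $z$ sum to $11\eps\sum_j(1\wedge X_j)$ for the capped rule and to $11\eps\sum_jX_j$ for the Markov rule.

(a) Fix $\pi$ and let $L=\sum_j\D(\pi^\lambda;\hP,Q_j)$. Applying the guarding property to $\pi^\lambda$ thinned by the factor $1/\max\{1,L\}$ gives $\Delta(\pi^\lambda;\hP,P)\le\eps\max\{1,L\}$.

Under the hard rule every executed step has $u\le1/(11H)$, so $L\le1$ by Lemma~\ref{lem:hell}. Under the other two rules, a proposed action is exactly $z$ times as likely to be halted as to be executed. Summing over histories and actions and then using Lemma~\ref{lem:hell},
\[
\halt(\pi)=\E_{\hP^{\pi^\lambda}}\sum_{\text{executed steps}}z\ \ge\ 11\eps\sum_j\E_{\hP^{\pi^\lambda}}[1\wedge X_j]\ \ge\ \eps L .
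\]
So for all three rules,
\begin{equation}\label{eq:pay}
\Delta(\pi^\lambda;\hP,P)\le\eps+\halt(\pi).
\end{equation}

Fix $R\in\cR$. We claim that some $\tilde R\in\cR$ satisfies
\[
J(\pi^\lambda,P,\tilde R)\le J(\pi,P,R)\qquad\text{and}\qquad J(\pi^\lambda,\hP,\tilde R)\ge J(\pi^\lambda,\hP,R)-\halt(\pi).
\]
In the known-reward setting $\tilde R=R$ works, because stopping cannot increase the return. In the reward-free setting, take $\tilde R(\tau)=R(\tau)\Pr(\text{the rule did not fire}\mid\tau)$. This conditional probability depends on $\pi$ and $\lambda$ but not on the dynamics. So under either model, $J(\pi^\lambda,\cdot,\tilde R)=\E[R\,\mathbf 1\{\text{the rule did not fire}\}]$, and both inequalities follow. Together with~\eqref{eq:pay}, they give
\[
J(\pi,\Mp,R)\le J(\pi^\lambda,\hP,\tilde R)-\halt(\pi)\le J(\pi^\lambda,P,\tilde R)+\eps\le J(\pi,P,R)+\eps .
\]

(b) Run $\pi$ to its end in $\hP$, and toss the halting coins afterwards. Given the episode, the rule fires with probability at most $11\eps b\sum_j(1\wedge X_j)$, as we check for each rule.
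\begin{itemize}[leftmargin=*]
\itemsep0em
\item For the capped rule, this is the union bound.
\item For the Markov rule, the probability is at most $\sum_j(1\wedge11\eps X_j)$. Since $X_j\le H$, each term is at most $11\eps b\,(1\wedge X_j)$.
\item The hard rule fires only if $\sum_j(1\wedge X_j)>1/(11H)$, and here $11\eps b=11H$.
\end{itemize}
Lemma~\ref{lem:hell} now gives $\halt(\pi)\le88\eps b\sum_j\D(\pi;\hP,Q_j)$. Combine this with~\eqref{eq:couple}, and bound $J(\pi,P,R)-J(\pi,\hP,R)$ by Lemma~\ref{lem:loo}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
The design exists by Lemma~\ref{lem:loo}(b). For each $Q$ we have
\[
\E\exp\big(\tfrac12(\ell(Q)-\ell(P))\big)=\big(1-\D(\pi_b;P,Q)\big)^n .
\]
By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
\[
\tfrac12\big(\ell(Q)-\ell(P)\big)\le\beta-n\,\D(\pi_b;P,Q)\qquad\text{for all }Q\in\cP .
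\]
Assume this event. Taking $Q=\hP$ shows that $P\in V$. Every $Q\in V$ has $\ell(Q)\ge\ell(P)-2\beta$, and hence $\D(\pi_b;P,Q)\le2\beta/n$. It follows that for all $\pi$ and all $Q\in V$,
\[
\D(\pi;P,\hP)\le2C^\pi\beta/n\qquad\text{and}\qquad\D(\pi;\hP,Q)\le8C^\pi\beta/n .
\]
Since $k\ge2\tn(\eps)$ and $b\ge1$, Lemma~\ref{lem:det}(b) gives the second inequality of the theorem with $c=2113$.

Split the ensemble into $\lceil\log_2(2/\delta)\rceil$ blocks of size $m$. Given the data, each block guards $P\in V$ with probability at least $1/2$, independently. Adding members to a list preserves guarding. So the ensemble guards $P$ with probability at least $1-\delta/2$, and Lemma~\ref{lem:det}(a) gives the first inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subopt}]
We have $J(\pi_{\mathrm{out}},P,R)\ge J(\pi_{\mathrm{out}},\Mp,R)-\eps\ge J(\pi_U,\Mp,R)-\eps_\pi-\eps$. Apply Theorem~\ref{thm:value} to $\pi_U$, and note that $J(\pi_U,P,R)\ge J(\pi,P,R)-\Pr(T_U^\pi\le H)$.
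\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
The upper bound is Theorem~\ref{thm:value} with the capped rule, accuracy $\eps/2$, $\delta=0.1$ and $C^{\pi_b}\le1$.

For the lower bound, take an $8\eps$-trap family of size $N=\tn(8\eps)\ge1$, and suppose that a learner succeeds with $n\le N/400$. Let $\pi_b$ be the uniform mixture of $\pi_1,\dots,\pi_N$. Since $\D\le1$, we have $\sum_j\D(\pi_i;P_0,Q_j)\le2$ for each $i$, and so $\frac1N\sum_j\D(\pi_b;P_0,Q_j)\le2/N$. By Jensen's inequality, the total variation distance between the datasets under $P_0$ and under $Q_j$ is at most $\sqrt{4n/N}\le0.1$ on average over $j$.

Run the learner under $P_0$. The expected fraction of indices $j$ for which its output is not $\eps$-valid for $Q_j$ is at most $0.1+0.1$. So this fraction exceeds $1/2$ with probability at most $0.4$. Hence some output, with value function $F$, is $\eps$-valid for $P_0$, $\eps$-tight at $\pi_b$ under $P_0$, and $\eps$-valid for at least half of the $Q_j$. Put
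\[
g(\pi,R)=J(\pi,P_0,R)+\eps-F(\pi,R).
\]
Then $g$ is affine in each argument, $g\ge0$, and $g(\pi_b,R)\le2\eps$ for all $R\in\cR$.

If $F$ is valid for $Q_j$, then the return $R_j$ attaining $\Delta(\pi_j;P_0,Q_j)$ has $g(\pi_j,R_j)>8\eps$. In the known-reward setting, let $R_0$ be the known return. In the reward-free setting, let $R_0\equiv1/2$, which is the average of $R_j$ and $1-R_j$. In both cases $g(\pi_j,R_0)>4\eps$. Therefore $g(\pi_b,R_0)=\frac1N\sum_jg(\pi_j,R_0)>2\eps$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explore}]
\emph{Lower bounds.} Take an $\eps$-trap family of size $N=\tn(\eps)$, and audit its center with the menu $\{\pi_1,\dots,\pi_N\}$. For every $j$, the transcripts under $P_0$ and $Q_j$ must be at total variation distance at least $0.8$. Their squared Hellinger distance is then at least $0.32$. A transcript is itself an episode of length $n$, whose actions are menu policies and whose states are the observed episodes. By Lemma~\ref{lem:hell},
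\[
0.32\le11\,\E_{P_0}\sum_{l=1}^n\D(\pi_{i_l};P_0,Q_j),
\]
where $i_l$ is the index played in round $l$. Averaging over $j$ gives $0.32\le22n/N$, so $n\ge N/70$.

In the reward-free setting, an explorer at accuracy $\eps$ yields an auditor at accuracy $2\eps$: accept if and only if $\TV(\bar P^\pi,P_0^\pi)\le\eps$ for all $\pi\in\Pi$. Hence $\nx(\eps)\ge\tn(2\eps)/70$.

\emph{Upper bound for auditing.} Write $\tn=\tn(\eps)$, and let $B\subseteq\cP$ be the set of models that must be rejected. Take any distribution on $B$, and pair each $Q$ with a menu policy for which $\Delta(\pi;P_0,Q)>\eps$. Lemma~\ref{lem:loo}(d) with $k=2\tn$ gives $\E\,\D(\pi;P_0,Q')\ge1/(4\tn)$. By the minimax theorem, some mixture $\bar\pi$ of menu policies has $\D(\bar\pi;P_0,Q)\ge1/(4\tn)$ for all $Q\in B$. Run $\bar\pi$ for $n$ episodes, and accept if $P_0$ has larger likelihood than every $Q\in B$. By the moment identity in the proof of Theorem~\ref{thm:value}, the error probability is at most $|\cP|e^{-n/(4\tn)}$.

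\emph{Upper bound for exploring.} Now write $\tn=\tn(\eps/2)$, and fix a prior on $\cP$. In round $l$, draw $P'_l$ and $P''_l$ independently from the posterior. Play the menu policy $\pi_l$ that maximizes $\Delta(\pi;P'_l,P''_l)$, which is a total variation distance. At the end, output $P'_l$ for a uniformly random $l\le n$.

Condition on the past. The models $P,P'_l,P''_l$ are then i.i.d. So the probability that $P'_l$ is not $\eps$-accurate on the menu equals $\Pr(\Delta(\pi_l;P'_l,P''_l)>\eps)$. By the triangle inequality, this is at most
\[
\Pr\big(\Delta(\pi_l;P,P'_l)>\eps/2\big)+\Pr\big(\Delta(\pi_l;P,P''_l)>\eps/2\big).
\]
The true model $P$ is independent of $(\pi_l,P'_l,P''_l)$. Applying Lemma~\ref{lem:loo}(d) with center $P$ bounds the sum by $2\tn/(k+1)+2k\,\E\,\D(\pi_l;P,Q)$, where $Q$ is a further independent posterior draw. Let $\mu^\pi$ be the posterior mean of $P^\pi$. Then
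\[
\E\,\D(\pi_l;P,Q)\le4\,\E\,\D(P^{\pi_l},\mu^{\pi_l})\le2\,\E\,\mathrm{KL}(P^{\pi_l}\|\mu^{\pi_l}).
\]
The last expectation is the information about $P$ gained in round $l$. By the chain rule, these gains sum to at most $\log|\cP|$ in expectation. The failure probability is thus at most $2\tn/(k+1)+4k\log|\cP|/n$. This is at most $0.1$ for $k=40\tn$ and $n\ge3200\,\tn\log|\cP|$.

The prior was arbitrary, and there are finitely many deterministic $n$-round algorithms with outputs in $\cP$. By the minimax theorem, one randomized algorithm achieves this bound for every $P\in\cP$. The final two inequalities of the theorem follow by combining these bounds with Theorem~\ref{thm:char}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blackbox}]
We steer the logging policy toward being halted, by running exponential weights at every history as in~\cite{ekm,oppo}. The difficulty is that the learned models change from round to round and are reliable only where they do not halt. We first make their errors small \emph{relative} to the halting probability.

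\emph{Amplification.} Let $(\hP,\lambda)$ be $\eta$-valid. Put $M=12H$ and $\Lambda=1-(1-\lambda)^M$, and let $G(\pi)$ be the probability that $\Lambda$ halts $\pi$ under $\hP$. Clearly $\halt(\pi)\le G(\pi)\le M\halt(\pi)$.

Run $\pi$ to its end in $\hP$, and attach independent copies $0,1,\dots,M$ of the coins of $\lambda$. Let copies $1,\dots,M$ implement $\Lambda$. Then $\halt(\pi^\Lambda)$ is the probability that copy $0$ fires strictly before every other copy. By symmetry, the corresponding event for each of the copies $1,\dots,M$ has the same probability. These $M$ events are disjoint, and each implies that $\Lambda$ fires. So $\halt(\pi^\Lambda)\le G(\pi)/M$, and~\eqref{eq:tv} gives
\begin{equation}\label{eq:amp}
\TV\big(\hP^{\pi^\Lambda},P^{\pi^\Lambda}\big)\le\eta+\frac{G(\pi)}{4H}.
\end{equation}

\emph{The algorithm.} In round $l=1,\dots,T$, run a non-stopping policy $\pi_l$ for $n$ episodes and call the learner. Let $\hP_l,\Lambda_l,G_l$ be the resulting objects. For a history $x$ with fewer than $H$ actions, let $W_l(x,a)$ be the probability that $\Lambda_l$ fires now or later, if we propose $a$ at $x$ and then follow $\pi_l$ in $\hP_l$. Let $\rho_l(x)$ be the product of $1-\Lambda_l$ along $x$. Set
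\[
\pi_l(a|x)\ \propto\ \exp\Big(\sqrt{8\log|A|/T}\ \sum_{i<l}\rho_i(x)W_i(x,a)\Big).
\]
The output $\bar P$ picks one of $\hP_1,\dots,\hP_T$ uniformly at the start of each episode.

\emph{Analysis.} With probability at least $1-T\delta$ all calls succeed, and we assume this. By~\eqref{eq:tv}, $G_l(\pi_l)\le M\eta/2=6H\eta$. It suffices to treat a non-stopping policy $\pi$, because the episode of any policy is a model-independent random truncation of the episode of a non-stopping one. Put
\[
\alpha_l(x)=\sum_a\big(\pi(a|x)-\pi_l(a|x)\big)W_l(x,a).
\]
The gains $\rho_lW_l$ lie in $[0,1]$. The regret bound for exponential weights~\cite[Theorem 2.2]{cbl} therefore gives $\sum_l\rho_l(x)\alpha_l(x)\le\sqrt{T\log|A|/2}$ for every $x$.

Let $f_l(\tau)$ be the sum of $\alpha_l(x)$ over the prefixes $x$ of $\tau$ that have fewer than $H$ actions, counting $\tau$ as a prefix of itself. Then $|f_l|\le H$. Telescoping along the episode gives the performance difference identity
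\[
G_l(\pi)-G_l(\pi_l)=\E\big[f_l(\tau)\big],\qquad\tau\sim\hP_l^{\pi^{\Lambda_l}} .
\]
By~\eqref{eq:amp}, replacing $\hP_l$ by $P$ changes this expectation by at most $2H\eta+G_l(\pi)/2$. Under $P$, the policy $\pi^{\Lambda_l}$ reaches $x$ with probability $p(x)\rho_l(x)$, where $p(x)$ is the probability that $\pi$ reaches $x$. Therefore
\[
\tfrac12G_l(\pi)\le8H\eta+\sum_xp(x)\rho_l(x)\alpha_l(x).
\]
The weights $p(x)$ do not depend on $l$, and they sum to $H$. Averaging over rounds gives
\[
\frac1T\sum_lG_l(\pi)\le16H\eta+H\sqrt{2\log|A|/T}.
\]
Finally, convexity and~\eqref{eq:tv} give $\TV(\bar P^\pi,P^\pi)\le\eta+\frac3T\sum_lG_l(\pi)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Take states $\{0,1\}$, start state $0$, one action, and $\theta=2\eps/\sqrt H$. Under $P_\pm$, the next state is $1$ with probability $\frac12\pm\theta$, whatever the current state. In a trap family all the $Q_i$ coincide, so $\tn(\eps/2)\le1+8/\eps^2$. Theorem~\ref{thm:char} gives $\np(\eps)\le c/\eps^2$.

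Write $H=2r+1$. The probability that a majority of $H$ coins of bias $p$ equal $1$ has derivative $H\binom{2r}{r}(p(1-p))^r$ in $p$. Since $\binom{2r}{r}4^{-r}\ge1/\sqrt{2H}$, this derivative is at least $\sqrt{H/2}\,(1-8\eps^2)$ for $|p-\frac12|\le\theta$. So the full-length episodes of $P_+$ and $P_-$ are at total variation distance at least $2\sqrt2\,\eps(1-8\eps^2)>2\eps$.

Let $\pi_b$ take two steps with probability $4\eps$, and otherwise stop at once. Then $\D(\pi_b;P_+,P_-)\le4\eps\cdot2\cdot4\theta^2=128\eps^3/H$. A successful output has $\halt(\pi_b)\le\eps/2$ by~\eqref{eq:tv}, so it does not flag state $0$. Validity for the one-step policy then shows that the first transition of $\hP$ goes to state $1$ with probability at least $\frac12-\theta-\eps\ge\frac14$. Flagging state $1$ would give $\halt(\pi_b)\ge\eps$, so nothing is flagged.

By~\eqref{eq:tv}, the full-length episode of $\hP$ is therefore within $\eps$ of the true one. No output can succeed for both models, so the two datasets must be at total variation distance at least $0.8$. This forces $128n\eps^3/H\ge0.32$.
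\end{proof}

\section{Remaining Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:bayes}]
(a) Given the data and $\hP$, the models $P,Q_1,\dots,Q_k$ are i.i.d. Apply Lemma~\ref{lem:loo}(a) and Lemma~\ref{lem:det}(a).

(b) Let $\mathcal M'$ be the output of the other learner, and let $Q$ be a posterior draw. The pairs $(Q,\mathcal M')$ and $(P,\mathcal M')$ have the same law. So with probability at least $1-2\eta$, the P-MDP $\mathcal M'$ is $\eta$-valid for both $P$ and $Q$, and $\eta$-tight at $\pi_b$. On this event,~\eqref{eq:tv} gives $\TV(P^{\pi_b},Q^{\pi_b})\le5\eta$. Hence $\E\,\D(\pi_b;P,Q)\le7\eta$. This applies to $\hP$ and to each $Q_j$, so $\E\,\D(\pi_b;\hP,Q_j)\le28\eta$. Now take expectations in Lemma~\ref{lem:det}(b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Take a trap family of size $N\ge1$. Write $y$ for a state-action pair, and put $d^i_t=d_t^{\pi_i,P_0}$, $h_j(y)=\D(P_0(\cdot|y),Q_j(\cdot|y))$ and $e_{ij}=\D(\pi_i;P_0,Q_j)$. Then $\sum_{i,j}e_{ij}\le2N$. Lemma~\ref{lem:hell} gives $\sum_yd^i_t(y)h_j(y)\le8e_{ij}$ for every $t$. Coupling the two models step by step gives
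\begin{equation}\label{eq:sim}
\eps<\sum_{t,y}d^i_t(y)\,\TV\big(P_0(\cdot|y),Q_i(\cdot|y)\big)\le\sum_{t,y}d_t^i(y)\sqrt{2h_i(y)} .
\end{equation}

Suppose that the coverability is at most $d$, and let $\nu_t=\sum_jd^j_t$. Sum~\eqref{eq:sim} over $i$ and apply the Cauchy--Schwarz inequality:
\[
N\eps<\sum_t\Big(\sum_{i,y}\frac{d_t^i(y)^2}{\nu_t(y)}\Big)^{1/2}\Big(2\sum_{i,y}\nu_t(y)h_i(y)\Big)^{1/2}\le H\sqrt{32Nd}.
\]
Here we used $\sum_id^i_t(y)^2\le\nu_t(y)\max_id^i_t(y)$.

Suppose instead that $\cP$ lies in an affine space of dimension $d$. Let $B_i(y)$ be the set of next states that are more likely under $P_0(\cdot|y)$ than under $Q_i(\cdot|y)$, and define the matrix
\[
K_{ij}=\sum_{t,y}d^i_t(y)\,\big(P_0-Q_j\big)\big(B_i(y)\,\big|\,y\big).
\]
Column $j$ is a fixed linear function of $P_0-Q_j$, so $K$ has rank at most $d$. We have $K_{ii}>\eps$ by~\eqref{eq:sim}, and $|K_{ij}|\le4H\sqrt{e_{ij}}$ by Jensen's inequality. Hence $N\eps<\operatorname{tr}K\le\sqrt d\,\|K\|_F\le H\sqrt{32Nd}$.

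In both cases $N\le32H^2d/\eps^2$.
\end{proof}

\end{document}
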